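# Spurious Local Minima in Sparse Blind Deconvolution and the Basin of Thresholded Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse blind deconvolution seeks an $s_h$-sparse kernel and a signal that is $s_x$-sparse in a dictionary of $N$ atoms, given their length-$M$ circular convolution. Chen, Lan and Zhao proposed Thresholded Wirtinger Flow (ThWF) for this task and asked for an analysis that reaches near-optimal sample complexity without fixing the supports. We show how far such an analysis can go for Gaussian dictionaries with $N\ge M$. Put $R^2=M/(s_hs_x\log(eN/s_x))$. Suppose that $M\gtrsim(s_h+s_x)\log^4N$ is a power of two and that $R$ is small. We construct noiseless instances with spectrally flat kernels whose sparsity-constrained least-squares problem has a spurious local minimum at distance $O(R)$ from the truth. This minimum is a fixed point of ThWF for every step size up to $0.99$. Conversely, ThWF converges linearly from every sparse point within distance $c\min\{1,R\}$, once $M\gtrsim s_h+\mu^2s_x$ up to logarithms, where $\mu$ is the spectral flatness. The worst-case basin therefore has constant radius only when $M\gtrsim s_hs_x\log(eN/s_x)$. Finally, for noiseless signals with equal nonzero moduli and $N$ a large power of $M$, we show that ThWF from its own initialization has a sharp transition near $M=s_hs_x\log N$, provided the sample condition for local convergence holds. Below the transition it finds no true atom in $o(s_x)$ iterations.

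## 1 Introduction

### 1.1 Motivation

Nonconvex methods for sparse recovery are usually analyzed in two stages. A spectral method reaches a small ball around the truth, and a thresholded gradient method converges from anywhere in that ball. For sparse rank-one matrices measured by an unstructured Gaussian operator, the second stage works on a ball of constant radius with nearly as few measurements as unknowns [12].

Chen, Lan and Zhao [4] developed a two-stage method of this kind, ThWF, for sparse blind deconvolution. Their convergence theorem asks for $M\gtrsim\mu^2(s_h+s_x)\log^9M$. Its proof starts from the exact supports and reduces the problem to one without sparsity constraints. They ask whether this reduction can be avoided at near-optimal sample complexity, for instance through restricted isometry arguments. They also ask whether $\mu^2(s_h+s_x)$ can be lowered toward $s_h+\mu^2s_x$.

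We answer the second question positively for local convergence. For the first, we identify an obstruction in the least-squares problem itself and determine its size.

### 1.2 Related Work

**Subspace priors.** With known supports, nearly linear sample complexity is attained by convex lifting [1], regularized gradient descent [13] and plain gradient descent from a spectral start [14]. Pinilla and Egiazarian [15] exclude spurious stationary points on a set of constant radius. The nonconvex results all concern spectrally flat kernels, either by constraint, by penalty, or along one trajectory. The closest negative result is due to Krahmer and Stöger [10]. They find rank-one matrices in the null space of the measurement map and deduce that nuclear norm minimization can amplify adversarial noise. We borrow their idea of hiding a spectrally concentrated kernel behind a signal that vanishes at the same frequencies.

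**Sparsity priors.** Lee, Li, Junge and Bresler [11] obtain nearly linear sample complexity for peaked signals, using two random dictionaries and a projection onto flat signals. Flinth, Roth and Wunder [5] recover both factors by hierarchical thresholding from about $s_hs_x\log N$ measurements. These works and [4] give sufficient conditions. We know of no earlier result that locates spurious minima near the truth in this model or gives a lower bound for ThWF.

**Other variants.** Local optima have been studied for short-and-sparse deconvolution [18], which has a different model and objective, and for sparse regression [7]. Lower bounds for a fixed number of first-order steps in other Gaussian models appear in [3].

### 1.3 Our Contributions

All results assume a Gaussian dictionary with $N\ge M$.

- **Spurious Minima Near the Truth:** Let $M\gtrsim(s_h+s_x)\log^4N$ be a power of two and let $R$ be small. We construct a flat kernel with a spurious minimum at distance $O(R)$ for every signal with at most $s_x/2$ nonzero entries, and at distance $O(R\log N)$ for every $s_x$-sparse signal. Such minima persist under all the assumptions of [4] as long as $M\ll s_hs_x/\log N$.
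- **A Matching Basin of Attraction:** If $M\gtrsim s_h\log^4M+\mu^2s_x\log(eN/s_x)$, then ThWF with any fixed step in $(0,1)$ converges from the whole ball of radius $c\min\{1,R\}$. The start need not be incoherent or correctly supported. Small noise of level $\sigma$ causes an error of order $\sigma\sqrt{s_h+s_x}$ up to logarithms, compared with $\sigma\sqrt M$ in [4].
- **A Sharp Transition for the Full Algorithm:** Under the same sample condition and without noise, for signals with equal nonzero moduli and $N$ a large power of $M$, we locate the transition of spectrally initialized ThWF at $M\approx s_hs_x\log N$. Failure is proved for $o(s_x)$ iterations on every such instance, and for $N^c$ iterations on a further family of kernels.

## 2 Technical Overview

Let $G\subset\mathbb Z_M$ be a subgroup of order $m$. Adding a constant on $G$ to the kernel changes only $M/m$ Fourier coefficients. A sparse perturbation of the coefficient vector, of norm about $\sqrt{M/(ms_x)}$, makes the signal vanish at those frequencies. The loss then barely sees the added constant.

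This produces a shallow valley, and the sparsity constraint cuts the valley into separate wells. We let the true kernel take the values $-a,0,a$ about equally often on $G$. Adding $a$ gives the values $0,a,2a$ and keeps the sparsity level, whereas adding any amount strictly between $0$ and $a$ is infeasible. An uncertainty principle for the new support shows that every other way out raises the loss.

The convergence proof separates the measurement map into a near-isometry on the tangent space and a quadratic remainder. Gaussian isoperimetry bounds the remainder by $O(1+1/R)$, which gives the same radius. For the full algorithm, we compare ThWF with a run from which the true atoms have been deleted.

**Notation.** Inner products are conjugate-linear in the first argument, and $\odot$ is the entrywise product. The set of vectors with at most $s$ nonzero entries is $\Sigma_s$. The vector $z_J$ equals $z$ on $J$ and vanishes elsewhere. The operator $\mathcal T_s$ keeps $s$ entries of largest modulus, and $\|z\|_{(s)}=\|\mathcal T_sz\|$. The positive constants $C,c$ may change from line to line. "With high probability" (w.h.p.) means with probability at least $1-C/M$.

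## 3 Sparse Blind Deconvolution

Let $F$ be the unitary Fourier matrix on $\mathbb Z_M$, and let $A\in\mathbb C^{M\times N}$ be the dictionary in the frequency domain. After conjugating the coefficient vector, the model of [4] is

$$y=\mathcal B(h^\star,x^\star)+e,\qquad \mathcal B(h,x)=Fh\odot Ax,\qquad e\sim\mathcal{CN}(0,\sigma^2I).$$

The associated least-squares problem is

$$\text{minimize } f(h,x)=\|\mathcal B(h,x)-y\|^2\quad\text{over } h\in\Sigma_{s_h},\ x\in\Sigma_{s_x}. \tag{1}$$

We call pairs in $\Sigma_{s_h}\times\Sigma_{s_x}$ *feasible*. We now recall the two stages of [4].

### 3.1 Sparse Spectral Initialization

Form $Z=F^{\mathsf H}\operatorname{diag}(y)\overline A$. Select the $s_h$ rows and the $s_x$ columns of largest $\ell_\infty$ norm, and set all entries outside this submatrix to zero. Take $h^0x^{0\top}$ to be a best rank-one approximation of the result.

### 3.2 Thresholded Wirtinger Flow

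With $r=\mathcal B(h,x)-y$, the gradients are $\nabla_hf=F^{\mathsf H}(\overline{Ax}\odot r)$ and $\nabla_xf=A^{\mathsf H}(\overline{Fh}\odot r)$. One iteration is

$$h^+=\mathcal T_{s_h}\Big(h-\frac{\eta}{\|x\|^2}\nabla_hf\Big),\qquad x^+=\mathcal T_{s_x}\Big(x-\frac{\eta}{\|h\|^2}\nabla_xf\Big). \tag{2}$$

This map commutes with the rescaling $(h,x)\mapsto(\alpha h,x/\alpha)$. Ties in either stage are broken uniformly at random, and a run stops if a factor vanishes.

## 4 Main Results

We measure distance by $\operatorname{err}(h,x)=\|hx^\top-h^\star x^{\star\top}\|_F$, which is invariant under rescaling. Put

$$\mu=\sqrt M\|Fh^\star\|_\infty,\qquad d_x=s_x\log\frac{eN}{s_x},\qquad R=\sqrt{\frac{M}{s_hd_x}}.$$

**Assumption 1.** *We have $N\ge M$. The entries of $A$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of $e$. The truth is a fixed feasible pair with $\|h^\star\|=\|x^\star\|=1$.*

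**Assumption 2.** *$M\ge C(s_h\log^4M+\mu^2d_x)$ for a sufficiently large $C$.*

Assumption 1 is in force throughout. Note that $1\le\mu^2\le s_h$ and $d_x\ge\log N$.

### 4.1 Spurious Local Minima

**Theorem 1.** *There are absolute constants $C,c$ with the following property. Let $\sigma=0$, and let $M\ge C(s_h+s_x)\log^4N$ be a power of two. Fix a unit vector $x^\star\in\Sigma_{s_x}$. Set $\lambda=1$ if $x^\star$ has at most $s_x/2$ nonzero entries, and $\lambda=\log(eN/s_x)$ otherwise. Let*

$$C\lambda R\le\delta\le c.$$

*Then there is a unit kernel $h^\star$, with exactly $s_h$ nonzero entries and $\mu^2\le C\log M$, for which w.h.p. some feasible pair $(\hat h,\hat x)$ satisfies:*

1. *$\delta/2\le\operatorname{err}(\hat h,\hat x)\le2\delta$;*
2. *it is a local minimizer of (1), and $f(\hat h,\hat x)>0$;*
3. *it is a fixed point of (2) for every $\eta\in(0,0.99]$.*

*If also $\delta^2\ge C\lambda R$, the kernel can be chosen with all nonzero moduli between $(8s_h)^{-1/2}$ and $2s_h^{-1/2}$.*

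Take $x^\star$ with $s_x$ entries of equal modulus. The last sentence then gives instances that satisfy the Gaussian, flatness and minimum-amplitude assumptions of [4], with a spurious minimum at distance

$$O\big((M\log N/(s_hs_x))^{1/4}\big).$$

Under those assumptions, convergence from every feasible point of a ball of radius $1/\operatorname{polylog}N$ therefore requires $M\ge s_hs_x/\operatorname{polylog}N$. This holds whatever the proof technique and however the step sizes in $(0,0.99]$ are chosen. It includes the square case $N=M$.

### 4.2 The Basin of Attraction

**Theorem 2.** *Fix $\eta\in(0,1)$. There are $C,c$ and $q<1$, depending only on $\eta$, with the following property. Suppose Assumption 2 holds and*

$$\nu:=\sigma\sqrt{s_h\log M+d_x}\le c^2\min\{1,R\}.$$

*Then w.h.p., for all feasible starts with $\operatorname{err}(h^0,x^0)\le c\min\{1,R\}$ and all $k\ge0$,*

$$\operatorname{err}(h^k,x^k)\le2q^k\operatorname{err}(h^0,x^0)+C\nu.$$

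The start may depend on the data. Consider noiseless feasible truths with $\mu^2\le C\log M$, dimensions as in Theorem 1, and a fixed $\eta\le0.99$. For small $R$, Theorems 1 and 2 show that the worst-case basin radius is $\Theta(R)$, with no logarithmic gap.

### 4.3 The Full Algorithm

Call a factor *level* if it has exactly the allowed number of nonzero entries, all of the same modulus. Say that a run *misses until time $T$* if $x^0,\dots,x^T$ all vanish on $\operatorname{supp}x^\star$. In that case $\operatorname{err}(h^k,x^k)\ge1$ for all $k\le T$.

**Theorem 3.** *Let $\sigma=0$, suppose Assumption 2 holds, and start from the spectral initialization. In (a) and (b), the step $\eta\in(0,1)$ is fixed and the constants may depend on it. In (c) and (d), any prescribed sequence of step sizes is allowed.*

*(a) If $M\ge Cs_hs_x\log N$, then w.h.p. ThWF converges linearly to the truth.*

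*(b) If both factors are level, the same holds when $\sqrt{M/(s_hs_x)}\ge\sqrt{\log N}+C\sqrt{\log M}$.*

*(c) If both factors are level and $\sqrt{M/(s_hs_x)}\le\sqrt{\log N}-C\sqrt{\log M}$, then the run misses until time $T$ with probability at least $1-C/M-2T/s_x$.*

*(d) Suppose $x^\star$ is level, $s_h$ divides $M$, $M\le s_hs_x$ and $N\ge M^C$. Then there is an $s_h$-sparse kernel with $\mu=1$ for which w.h.p. the run misses until time $N^c$.*

Theorem 2 of [4] places no restriction on $N$. Read as a guarantee for both stages together, it is contradicted by (c). Indeed, take $s_h=s_x=s$, $M\approx s\log^{11}s$, $N$ a large power of $M$, and level factors with random signs. That theorem should be read as a statement about refinement after the supports have been recovered.

## 5 Conclusions and Discussions

In the worst case, ThWF needs about $s_hs_x\log N$ measurements both to have a basin of constant radius and, for large dictionaries, to get started. The first obstruction belongs to problem (1) itself and cannot be removed by taking smaller steps.

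Several questions remain. Our kernels use a subgroup of $\mathbb Z_M$, and we do not know the basin radius for a typical random support. We have not shown that the exponent $1/4$ is optimal under the minimum-amplitude assumption. Parts (c) and (d) of Theorem 3 need $N$ to be a large power of $M$ and cover finitely many iterations. None of our lower bounds applies to all efficient algorithms, and Theorem 1 leaves room for methods that enforce spectral flatness.

## References

[1] A. Ahmed, B. Recht, and J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory*, 2014.

[2] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM J. Optim.*, 2013.

[3] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

[4] M. Chen, H. Lan, and Z. Zhao. Sparse blind deconvolution via thresholded Wirtinger flow. In *NeurIPS*, 2026.

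[5] A. Flinth, I. Roth, and G. Wunder. Bisparse blind deconvolution through hierarchical sparse recovery. *Adv. Comput. Math.*, 2025.

[6] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[7] D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv preprint, 2017.

[8] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 1989.

[9] F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

[10] F. Krahmer and D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.*, 2021.

[11] K. Lee, Y. Li, M. Junge, and Y. Bresler. Blind recovery of sparse signals from subsampled convolution. *IEEE Trans. Inf. Theory*, 2017.

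[12] K. Lee, Y. Wu, and Y. Bresler. Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. *IEEE Trans. Inf. Theory*, 2018.

[13] X. Li, S. Ling, T. Strohmer, and K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. *Appl. Comput. Harmon. Anal.*, 2019.

[14] C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[15] S. Pinilla and K. Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735.

[16] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] Y. Zhang, H.-W. Kuo, and J. Wright. Structured local minima in sparse blind deconvolution. In *NeurIPS*, 2018.

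## A Proof of Theorem 1

In all the proofs we write

$$\xi=Ax^\star,\qquad P=I-x^\star x^{\star\mathsf H},\qquad A=\xi x^{\star\mathsf H}+\tilde AP, \tag{3}$$

where $\tilde A$ is standard Gaussian and independent of $\xi$. The supporting Lemmas 10–12 are proved in Appendix D.

The proof has four steps. We construct the kernel, exhibit a distant pair of small loss, surround that pair by a barrier, and examine the minimizer inside the barrier.

Let $m$ be the power of two in $(s_h/2,s_h]$. For the last assertion of the theorem, take instead the power of two in $[4\delta^2s_h,8\delta^2s_h)$. In both cases $m$ divides $M$, and

$$4\delta^2s_h\le m\le s_h,\qquad \delta^2md_x\ge K\lambda^2M, \tag{4}$$

where $K$ can be made any large absolute constant by enlarging $C$. Since $M\ge C(s_h+s_x)\log^4N$, these inequalities imply

$$m^2\ge K\lambda^2s_h\log M,\qquad \min\{m,s_h,s_x\}\ge K\log M. \tag{5}$$

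Let $G$ be the subgroup of order $m$. Put $a=\delta/\sqrt m$ and $L=M/m$. The vector $F\mathbf 1_G$ is supported on the set $\Lambda$ of multiples of $m$, and $|\Lambda|=L$.

### A.1 The kernel

**Lemma 4.** *There is a unit vector $h^\star$ with $\mu^2\le C\log M$ and exactly $s_h$ nonzero entries, with moduli in $[a,2s_h^{-1/2}]$, such that:*

1. *$h^\sharp=h^\star+a\mathbf 1_G$ has a support $S$ of size $s_h$, and its nonzero moduli are at least $a$;*
2. *for all $\Gamma,S'\subset\mathbb Z_M$, the submatrix of $F$ with rows $\Gamma$ and columns $S\cup S'$ obeys*

$$\|F_{\Gamma,S\cup S'}\|^2\le\frac34+\frac{|\Gamma|}{M}\big(C\sqrt{s_h\log M}+|S'|\big). \tag{6}$$

*Proof.* Put $m_0=\lfloor m/3\rfloor\ge m/4$ and $n=s_h-(m-m_0)\in[s_h/4,s_h]$. Define $b>0$ by $nb^2+(m-m_0)a^2=1$. By (4), $a\le b\le2s_h^{-1/2}$.

Draw the entries of $h^\star$ independently. On $G$, use the values $-a,0,a$ with probabilities $m_0/m$, $m_0/m$ and $1-2m_0/m$. Off $G$, use each of $\pm b$ with probability $n/(2(M-m))$, and zero otherwise.

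A multinomial vector with integer mean has that mean as a mode. So with probability at least $(M+1)^{-3}$, the three counts on $G$ and the number of nonzero entries off $G$ all equal their means. On this event the claims about norms, moduli and support sizes hold.

By Bernstein's inequality and (5), outside an event of probability $M^{-4}$,

$$\sqrt M\|F(h^\star-\mathbb Eh^\star)\|_\infty\le C\sqrt{\log M},\qquad \sqrt M\|F(\mathbf 1_S-\mathbb E\mathbf 1_S)\|_\infty\le C\sqrt{s_h\log M}.$$

Fix an outcome with all these properties. Since $\|\mathbb Eh^\star\|_1\le2a$, the bound on $\mu$ follows.

For (6), we may assume that $S'$ is disjoint from $S$. Decompose $F_\Gamma\operatorname{diag}(\mathbf 1_{S\cup S'})F_\Gamma^{\mathsf H}$ according to

$$\mathbf 1_{S\cup S'}=\mathbb E\mathbf 1_S+(\mathbf 1_S-\mathbb E\mathbf 1_S)+\mathbf 1_{S'}.$$

The first part has norm at most $\|\mathbb E\mathbf 1_S\|_\infty\le3/4$. The other two are $|\Gamma|\times|\Gamma|$ matrices with entries bounded by $C\sqrt{s_h\log M}/M$ and $|S'|/M$. □

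For this kernel the hypotheses of Lemmas 10–12 hold. We work on their events, with $\varepsilon=10^{-3}$.

### A.2 A distant pair with small loss

**Lemma 5.** *Let $\omega^2=C_1\lambda L/d_x$ for a large absolute constant $C_1$. W.h.p. there is $v^\sharp\perp x^\star$ with $x^\star+v^\sharp\in\Sigma_{s_x}$, $\|v^\sharp\|\le\omega$ and $f(h^\sharp,x^\star+v^\sharp)\le\omega^2$.*

*Proof.* Condition on $\xi$. Since $L\ge M/s_h$, w.h.p. $\|\xi_\Lambda\|^2\le2L$. Put $\theta=\xi_\Lambda/\|\xi_\Lambda\|$ and $g=P\tilde A^{\mathsf H}\theta$. Enlarge $\operatorname{supp}x^\star$ to a set $J$ of size $s_x$ by adding the indices where $|g_i|$ is largest. We claim that w.h.p.

$$\|g_J\|^2\ge cd_x/\lambda.$$

In every case, $\|g_J\|^2$ dominates the squared norm of a standard Gaussian vector in $\mathbb C^{s_x-1}$, so it exceeds $s_x/2$ w.h.p. Now suppose $x^\star$ has at most $s_x/2$ nonzero entries. The entries of $g$ off its support are independent standard Gaussians. The number of them with $|g_i|^2\ge\log(N/(4s_x))$ has mean at least $2s_x$, and w.h.p. is at least $s_x$. This proves the claim.

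Set $v^\sharp=-\|\xi_\Lambda\|g_J/\|g_J\|^2$. Then $v^\sharp\perp x^\star$, $\|v^\sharp\|^2\le C\lambda L/d_x$ and $\theta^{\mathsf H}Av^\sharp=-\|\xi_\Lambda\|$. The matrix $(I-\theta\theta^{\mathsf H})\tilde A$ is independent of $g$. Hence, for a standard Gaussian vector $\gamma$,

$$A(x^\star+v^\sharp)=\xi_{\Lambda^c}+\|v^\sharp\|(I-\theta\theta^{\mathsf H})\gamma.$$

Since $Fh^\sharp=Fh^\star$ off $\Lambda$, the residual equals

$$-y_\Lambda+\|v^\sharp\|\,Fh^\sharp\odot(I-\theta\theta^{\mathsf H})\gamma.$$

Here $\|y_\Lambda\|^2\le2\mu^2L/M\le L/d_x$. The norm $\|Fh^\sharp\odot(I-\theta\theta^{\mathsf H})\gamma\|$ has mean at most $\|h^\sharp\|\le2$ and is $2\sqrt{s_h/M}$-Lipschitz in $\gamma$. It is therefore at most $3$ w.h.p. □

### A.3 The barrier

Put $\rho=c_1\delta/\sqrt\lambda$, where the absolute constant $c_1\le1$ is chosen below. By (4), we may then take $K$ so large that $\omega\le10^{-4}\rho$. The definition of $\omega$ also gives

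$$\omega\ge10\max\{s_h^{-1/2},s_x^{-1/2}\}\ge N^{-1/2}. \tag{7}$$

Define the compact set

$$\mathcal K=\{(h,x^\star+v)\text{ feasible}:\ v\perp x^\star,\ \|v\|\le\rho,\ \|h-h^\sharp\|\le\rho\}.$$

**Lemma 6.** *W.h.p., every pair in $\mathcal K$ with $f\le\omega^2$ has $\|v\|\le\rho/8$ and $\|h-h^\sharp\|\le\rho/8$.*

*Proof.* Lemma 12 and (7) give $\|v\|\le4\omega$. Put $x=x^\star+v$ and $u=h-h^\sharp$. Off $\Lambda$ we have $\mathcal B(u,x)=\mathcal B(h,x)-y-\mathcal B(h^\star,v)$. Lemma 10 therefore yields

$$\|\mathcal B(u,x)_{\Lambda^c}\|\le9\omega. \tag{8}$$

We now bound the left side from below. Let $S'=\operatorname{supp}h\setminus S$. Since $h$ is feasible and $|S|=s_h$, at least $|S'|$ nonzero entries of $h^\sharp$ vanish in $h$. Thus $|S'|\le\rho^2/a^2=c_1^2m/\lambda$.

Write $Av=z'+z''$ as in Lemma 11, and let $\Gamma=\Lambda\cup\{j:|z''_j|>1/16\}$. Then

$$|\Gamma|\le L+Cd_x\omega^2\le C_2\lambda L$$

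for an absolute constant $C_2\ge1$. Choose $c_1^2=1/(16C_2)$. By (5) and (6), $\|(Fu)_\Gamma\|^2\le\frac78\|u\|^2$.

Let $\Omega=\{j:|\xi_j|\le1/8\}$. W.h.p. $M/100\le|\Omega|\le M/32$, and given its size, $\Omega$ is uniformly distributed. Fact 2 of Appendix D shows that w.h.p. $\|(Fu)_\Omega\|^2\le\|u\|^2/16$ for all $u\in\Sigma_{2s_h}$.

So $Fu$ has norm at least $\|u\|/4$ outside $\Gamma\cup\Omega$. At those indices $|\xi_j+z_j''|\ge1/16$. Consequently

$$\|\mathcal B(u,x)_{\Lambda^c}\|\ge\frac{\|u\|}{64}-\|Fu\odot z'\|\ge\Big(\frac1{64}-4\|v\|\Big)\|u\|\ge\frac{\|u\|}{128}.$$

Together with (8), this gives $\|u\|\le1152\,\omega\le\rho/8$. □

### A.4 The minimizer

Let $(\hat h,\hat x)$, with $\hat x=x^\star+\hat v$, minimize $f$ over $\mathcal K$. By Lemma 5 its loss is at most $\omega^2$, so Lemma 6 applies to it. Since $\|h^\sharp-h^\star\|=\delta$ and

$$\operatorname{err}(\hat h,\hat x)^2=\|\hat h-h^\star\|^2+\|\hat h\|^2\|\hat v\|^2,$$

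assertion 1 follows.

Consider any feasible pair within distance $\omega$ of $(\hat h,\hat x)$. Rescaling it so that $\langle x^\star,x\rangle=1$ preserves its loss and places it in $\mathcal K$. Thus $(\hat h,\hat x)$ minimizes $f$ among all such pairs.

If its loss were zero, Lemma 12 would give $\|\hat v\|\le9N^{-4}$. Lemma 10 would then give

$$\delta/4\le\|\mathcal B(\hat h-h^\star,x^\star)\|=\|\mathcal B(\hat h,\hat v)\|\le36\sqrt MN^{-4},$$

contradicting $\delta\ge\omega\ge N^{-1/2}$. This proves assertion 2.

For assertion 3 we use a coordinate exchange, as in [2]. Let $\Delta$ be 2-sparse. Lemmas 10 and 11 give

$$\|\mathcal B(\Delta,\hat x)\|\le(1+\varepsilon)\|\Delta\|+\|F\Delta\|_\infty\|A\hat v\|\le(1+\varepsilon+C\delta)\|\Delta\|,$$

$$\|\mathcal B(\hat h,\Delta)\|\le(1+\varepsilon)\|\Delta\|+\|\mathcal B(\hat h-h^\star,\Delta)\|\le(1+\varepsilon+C\delta)\|\Delta\|.$$

For small $c$, the squares of the left sides are at most $1.01\|\Delta\|^2\|\hat x\|^2$ and $1.01\|\Delta\|^2\|\hat h\|^2$, respectively.

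By local minimality, $\nabla_hf$ vanishes on $\operatorname{supp}\hat h$. It vanishes everywhere if that support has fewer than $s_h$ elements. Otherwise, let $\hat h_i$ be a nonzero entry of least modulus, and let $t$ lie outside the support. Let $\Delta$ delete entry $i$ and insert at $t$ an entry of modulus $|\hat h_i|$, with phase opposite to that of $(\nabla_hf)_t$. By (7), $\|\Delta\|\le\omega$. Hence

$$0\le f(\hat h+\Delta,\hat x)-f(\hat h,\hat x)\le-2|\hat h_i||(\nabla_hf)_t|+2.02|\hat h_i|^2\|\hat x\|^2.$$

For $\eta\le0.99$ this gives $\eta|(\nabla_hf)_t|/\|\hat x\|^2<|\hat h_i|$, so thresholding returns $\hat h$. The same argument applies to $\hat x$.

Finally, the second choice of $m$ has $a^2>1/(8s_h)$, which proves the last assertion of the theorem. □

## B Proof of Theorem 2

Constants in this appendix may depend on $\eta$. Put $\kappa=1/\min\{1,R\}$.

### B.1 One thresholding step

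**Lemma 7.** *There is $q_0<1$ such that, for all $p,p^\star\in\Sigma_s$ and all $w$,*

$$\|\mathcal T_s((1-\eta)p+\eta p^\star+w)-p^\star\|\le q_0\|p-p^\star\|+C\|w\|_{(s)}.$$

*Proof.* Put $D=p-p^\star$, $z=p-\eta D+w$ and $\Delta=\mathcal T_sz-p$. Let $J$ be the selected index set, and let $I\supseteq\operatorname{supp}p^\star$ have size $s$. Let $W\le\sqrt3\|w\|_{(s)}$ be the norm of $w$ on $I\cup J\cup\operatorname{supp}p$.

Expanding $\|\mathcal T_sz-z\|^2\le\|p-z\|^2$ gives $\|\Delta\|^2+2\eta\operatorname{Re}\langle\Delta,D\rangle\le2\|\Delta\|W$. Hence

$$\|D+\Delta\|^2\le\|D\|^2-\tfrac12(\eta^{-1}-1)\|\Delta\|^2+CW^2. \tag{9}$$

Next we bound $\|\Delta\|$ from below. Put $V=\|\Delta\|+W$. On $J$ we have $\Delta=-\eta D+w$, so $\|D_J\|\le V/\eta$. Off $J$ we have $\Delta=-p$, so $\|p_{J^c}\|\le\|\Delta\|$. The choice of $J$ gives

$$\|z_{I\setminus J}\|\le\|z_{J\setminus I}\|\le\|D_J\|+W.$$

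It follows that $\eta\|p^\star_{J^c}\|\le\|z_{I\setminus J}\|+\|p_{J^c}\|+W\le3V/\eta$. Adding the three bounds gives $\|D\|\le5V/\eta^2$. Thus $\|\Delta\|^2\ge\eta^4\|D\|^2/50-W^2$. Inserting this in (9) completes the proof. □

### B.2 Local geometry

Write a feasible pair near the truth as

$$hx^\top=(1+\beta)(h^\star+u)(x^\star+v)^\top,\qquad u\perp h^\star,\quad v\perp x^\star,$$

and put $\mathcal E^2=|\beta|^2+\|u\|^2+\|v\|^2$. Then

$$\operatorname{err}^2=|\beta|^2+|1+\beta|^2\big(\|u\|^2+\|v\|^2+\|u\|^2\|v\|^2\big).$$

So $\mathcal E$ and $\operatorname{err}$ agree within a factor $\sqrt2$ when either is small. With $\varepsilon$ as in Lemma 10, put $\zeta=(\varepsilon+\kappa\mathcal E)\mathcal E+\nu$.

**Lemma 8.** *W.h.p. the following holds for all feasible pairs with $\kappa\mathcal E\le1/2$. In the scaling $h=h^\star+u$,*

$$\big\|\nabla_hf/\|x\|^2-u-\beta h^\star\big\|_{(s_h)}\le C\zeta.$$

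*The symmetric bound holds for $\nabla_xf$ in the scaling $x=x^\star+v$.*

*Proof.* Lemma 11 gives $\|\mathcal B(u',v')\|\le C\kappa$ for unit $u'\in\Sigma_{2s_h}$ and $v'\in\Sigma_{2s_x}$. Given $A$, the variable $\langle\mathcal B(u',v'),e\rangle$ is Gaussian with variance $\sigma^2\|\mathcal B(u',v')\|^2$. A union bound over nets shows that w.h.p. its modulus is at most $C\kappa\nu$ for all such pairs. By Lemma 10, the bound improves to $C\nu$ when $u'=h^\star$ or $v'=x^\star$.

For a unit vector $p\in\Sigma_{s_h}$,

$$\frac{\langle p,\nabla_hf\rangle}{\|x\|^2}=\frac{\langle\mathcal B(p,x^\star)+\mathcal B(p,v),\,r_1\rangle}{1+\|v\|^2},$$

where

$$r_1=\mathcal B\Big(u+\frac{\beta}{1+\beta}h^\star,x^\star\Big)+\mathcal B(h^\star,v)+\mathcal B(u,v)-\frac e{1+\beta}.$$

By Lemma 10, pairing $\mathcal B(p,x^\star)$ with the first two terms gives $\langle p,u+\beta h^\star\rangle+O(\varepsilon\mathcal E+\mathcal E^2)$. The other noiseless pairings are $O(\kappa\mathcal E^2+\kappa^2\mathcal E^3)$. The noise contributes $O(\nu+\kappa\mathcal E\nu)$. All the estimates used are symmetric in the two factors. □

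### B.3 Error contraction

Suppose $\kappa\mathcal E\le2c$. By Lemma 8, $h^+=(1-\eta\beta)h'$, where

$$h'=\mathcal T_{s_h}z,\qquad z=h^\star+(1-\eta)u+w,\qquad \|w\|_{(s_h)}\le C\zeta.$$

Lemma 7 gives $\|h'-h^\star\|\le q_0\|u\|+C\zeta$. If $J$ is the selected set, then $\|h^\star_{J^c}\|\le\|h'-h^\star\|$. Therefore

$$\langle h^\star,h'\rangle=\langle h^\star,z\rangle-\langle h^\star_{J^c},z\rangle=1+O(\zeta)+O((\mathcal E+\zeta)^2)=1+O(\zeta).$$

Define $x'$ symmetrically. Since (2) commutes with rescaling,

$$h^+x^{+\top}=(1+\beta)(1-\eta\beta)^2h'x'^\top.$$

The new coordinates thus satisfy

$$\|u^+\|\le q_0\|u\|+C\zeta,\qquad\|v^+\|\le q_0\|v\|+C\zeta,\qquad|\beta^+|\le|1-2\eta||\beta|+C\zeta.$$

For small $\varepsilon$ and $c$, this gives $\mathcal E^+\le q\mathcal E+C\nu$ with $q<1$. Since $\nu\le c^2/\kappa$, the condition $\kappa\mathcal E\le2c$ is preserved. Induction proves the theorem. □

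## C Proof of Theorem 3

Let $I=\operatorname{supp}x^\star$. Call a column $A_i$ *true* if $i\in I$, and *null* otherwise. By (3), for any vector $\psi$,

$$\langle A_i,\psi\rangle=x_i^\star\langle\xi,\psi\rangle+\langle A_i^\perp,\psi\rangle, \tag{10}$$

where $A_i^\perp$ is column $i$ of $\tilde AP$. For $i\in I$, this column is Gaussian with covariance at most the identity, and it is independent of $\xi$ and the null columns.

We have $Z_{ti}=\langle A_i,\psi_t\rangle$, where $(\psi_t)_j=\overline{F_{jt}}y_j$ and $\|\psi_t\|=\|y\|/\sqrt M$. Both $\|y\|^2$ and $\langle\xi,\psi_t\rangle$ are weighted sums of the $|\xi_j|^2$. Bernstein's inequality and $M\ge C\mu^2\log N$ give, w.h.p.,

$$\big|\|y\|-1\big|\le\tfrac12\sqrt{\log M/\log N},\qquad\max_t|\langle\xi,\psi_t\rangle-h_t^\star|\le C\sqrt{\log M/M}. \tag{11}$$

Gaussian tail bounds then give, w.h.p., for all $t$ and an absolute constant $C_0$,

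$$\sqrt M|Z_{ti}-h_t^\star x_i^\star|\le\begin{cases}C_0\sqrt{\log M},&i\in I,\\ \sqrt{\log N}+C_0\sqrt{\log M},&i\notin I.\end{cases} \tag{12}$$

### C.1 Above the transition

For (a), let $\epsilon_0\le C\sqrt{\log N/M}$ be the largest entrywise error in $Z$. If a true column $i$ is not selected, then some null column is, so $|x_i^\star|\|h^\star\|_\infty\le2\epsilon_0$. The unselected part of $x^\star$ thus has norm at most $2\epsilon_0\sqrt{s_hs_x}$. The same holds for $h^\star$.

The restricted matrix is therefore within $5\epsilon_0\sqrt{s_hs_x}$ of the truth in Frobenius norm. Its best rank-one approximation is within twice that distance, and Theorem 2 applies.

For (b), (12) shows that every entry of $Z$ on the true support exceeds every other entry in modulus. Both supports are recovered, so

$$\operatorname{err}(h^0,x^0)\le2C_0\sqrt{s_hs_x\log M/M}\le2C_0/C.$$

Since $R^2\ge1/2$, Theorem 2 applies again.

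### C.2 Below the transition

In (c) and (d), $N$ exceeds a large power of $M$. Put $\tau=\sqrt{\log(N/M^2)}-1$. The next lemma is a form of a standard fact about Gaussian polytopes [8].

**Lemma 9.** *W.h.p., every $\psi\in\mathbb C^M$ has $|\langle A_i,\psi\rangle|\ge\tau\|\psi\|$ for at least $2s_x$ null columns.*

*Proof.* For a fixed unit $\psi$, the number of null columns with $|\langle A_i,\psi\rangle|\ge\tau+1$ is binomial with mean at least $M^2/2$. It is below $2s_x$ with probability at most $e^{-M^2/16}$. Take a union bound over a net of mesh $1/(2\sqrt M)$, which has at most $(5\sqrt M)^{2M}$ points. Since $M\ge C\log N$, w.h.p. all columns have norm at most $2\sqrt M$, and the bound extends from the net to the sphere. □

Call $\psi$ *uninformative* if $\psi=0$, or if $|\langle A_i,\psi\rangle|<\tau\|\psi\|$ for all $i\in I$. Run the algorithm on $y$ with the true columns deleted. For the iterates of this reduced run, put

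$$\chi_k=\overline{Fh^k}\odot(\mathcal B(h^k,x^k)-y).$$

Suppose that all $\psi_t$, and all $\chi_k$ with $k<T$, are uninformative. By Lemma 9, every row maximum of $|Z|$ is attained at a null column, and no true column is selected. So the two initializations agree. At step $k$, either the gradient step in $x$ is zero, or at least $s_x$ null columns outside $\operatorname{supp}x^k$ receive larger values than any true column. With ties coupled, the actual and reduced runs agree until time $T$. It remains to check the supposition.

**Part (c).** We may assume $T\le s_x$. By (11), (12) and the hypothesis, for $i\in I$,

$$\sqrt M|Z_{ti}|\le\sqrt{M/(s_hs_x)}+C_0\sqrt{\log M}<\tau\|y\|.$$

So each $\psi_t$ is uninformative.

A cyclic shift of $h^\star$ shifts every $h^k$ and leaves the law of $(x^k)$ unchanged. We may therefore take $h^\star$ to be a uniformly random shift of a fixed kernel $h_0$. Then $Fh^\star=UFh_0$, where $U$ is the diagonal matrix of a uniformly random character. The reduced run depends only on $\xi'=U\xi$, the null columns and the tie-breaking. These are independent of $U$.

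On the event $\|\xi'\|_\infty^2\le2\log M$, which holds w.h.p.,

$$\mathbb E_U|\langle\xi,\chi_k\rangle|^2=\sum_j|\xi_j'|^2|(\chi_k)_j|^2\le2\log M\,\|\chi_k\|^2.$$

By Chebyshev's inequality, outside an event of probability $2T/s_x$, the first term of (10) is at most $\sqrt{\log M}\|\chi_k\|$ for all $i\in I$ and $k<T$. W.h.p. the second term is at most $\sqrt{3\log M}\|\chi_k\|$ for all such $i,k$. Since $3\sqrt{\log M}<\tau$, every $\chi_k$ is uninformative.

**Part (d).** Let $(Fh^\star)_j=M^{-1/2}\phi_{j\bmod s_h}$, where the $\phi_b$ are independent and uniform on the unit circle. This kernel is supported on the subgroup of order $s_h$ and has $\mu=1$.

The vector $\xi'=\sqrt My$ is standard Gaussian, and the reduced run is independent of the phases. W.h.p. the restriction $\xi'_b$ to each residue class $b$ satisfies $\|\xi_b'\|^2\le2M/s_h\le2s_x$. For any $\psi$ determined by the reduced run,

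$$\langle\xi,\psi\rangle=\sum_b\phi_b\langle\xi_b',\psi_b\rangle,\qquad\sum_b|\langle\xi_b',\psi_b\rangle|^2\le2s_x\|\psi\|^2.$$

By Hoeffding's inequality and (10), $\psi$ fails to be uninformative with probability at most $Cs_xe^{-c'\tau^2}$, for an absolute constant $c'>0$. Since $\tau^2\ge\frac14\log N$, a union bound covers all $M+N^c$ vectors when $c$ is small and $N\ge M^C$. Averaging over the phases gives a fixed kernel. □

## D Supporting Lemmas

### D.1 Basics

We use Bernstein's inequality, Gaussian concentration and isoperimetry, and net arguments in their standard forms [17]. Taking a net of constant mesh on each support gives a net of the unit vectors in $\Sigma_k\subset\mathbb C^N$ with logarithmic cardinality $O(k\log(eN/k))$. We also use two published results.

**Fact 1** ([9, Section 4]). *Let $\gamma\in\mathbb R^n$ be standard Gaussian, and let $F_n$ be the unitary Fourier matrix of order $n$. If $n\ge C\varepsilon^{-2}s\log^4n$, then with probability at least $1-1/n$, all $s$-sparse $u\in\mathbb C^n$ satisfy*

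$$\big|\|F_n\gamma\odot F_nu\|^2-\|u\|^2\big|\le\varepsilon\|u\|^2.$$

**Fact 2** ([16]; [6, Chapter 12]). *Let $\Omega\subset\mathbb Z_M$ be a uniformly random set of size $n\ge Cs\log^4M$. With probability at least $1-1/M$, all $u\in\Sigma_s$ satisfy $\|(Fu)_\Omega\|^2\le\frac{3n}{2M}\|u\|^2$.*

### D.2 Concentration inequalities

**Lemma 10.** *Let $\varepsilon\in(0,1/2]$, and suppose Assumption 2 holds with $C=C(\varepsilon)$. W.h.p., for all unit $u,u'\in\Sigma_{2s_h}$ and $v,v'\in\Sigma_{2s_x}$, we have $\|Av\|\le2\sqrt M$ and*

$$|\langle\mathcal B(u,x^\star),\mathcal B(u',x^\star)\rangle-\langle u,u'\rangle|\le\varepsilon,$$

$$|\langle\mathcal B(h^\star,v),\mathcal B(h^\star,v')\rangle-\langle v,v'\rangle|\le\varepsilon,$$

$$|\langle\mathcal B(u,x^\star),\mathcal B(h^\star,v)\rangle-\langle u,h^\star\rangle\langle x^\star,v\rangle|\le\varepsilon.$$

*Proof.* For the first two displays, it suffices to control the quadratic forms on $\Sigma_{4s_h}$ and $\Sigma_{4s_x}$. We do so with accuracy $\varepsilon/2$.

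For the first, apply Fact 1 with $n=3M$. The entries $(F_n\gamma)_{3j+1}$ are i.i.d. $\mathcal{CN}(0,1)$, so they have the law of $\xi$. Define

$$\tilde u_t=3^{-1/2}u_{t\bmod M}\,e^{2\pi\mathrm it/(3M)}.$$

This vector has the norm of $u$ and three times as many nonzero entries. Its transform equals $(Fu)_j$ at frequency $3j+1$ and vanishes elsewhere. This proves the first bound.

For a fixed unit $v$, $\|\mathcal B(h^\star,v)\|^2$ is a weighted sum of independent exponential variables. The weights sum to one and are at most $\mu^2/M$. A deviation of order $\varepsilon$ thus has probability at most $2e^{-c\varepsilon^2M/\mu^2}$, and a net gives the second bound. Equal weights give the bound on $\|Av\|$.

For the third, the component of $v$ along $x^\star$ is covered by the first bound. Condition on $\xi$, and put $Q=F^{\mathsf H}\operatorname{diag}(\overline\xi\odot Fh^\star)$. The remaining term is $\langle u,Q\tilde APv\rangle$, where $Pv\in\Sigma_{3s_x}$.

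For a standard Gaussian $\gamma$, each entry of $Q\gamma$ has variance at most $2/M$. Hence $\mathbb E\|Q\gamma\|_{(2s_h)}\le C\sqrt{s_h\log M/M}$. By the first bound, this seminorm is $2\mu/\sqrt M$-Lipschitz in $\gamma$. Gaussian concentration and a net of $\Sigma_{3s_x}$ bound the remaining term by

$$C\sqrt{s_h\log M/M}+C\mu\sqrt{d_x/M}\le\varepsilon/2.\qquad\square$$

**Lemma 11.** *Under Assumption 2, the following holds w.h.p. For every $k\le2s_x$ and $v\in\Sigma_k$, we can write $Av=z'+z''$, where*

$$\|Fu\odot z'\|\le4\|u\|\|v\|\ \text{ for all }u\in\Sigma_{2s_h},\qquad\|z''\|\le C\sqrt{k\log(eN/k)}\,\|v\|.$$

*In particular, for all such $u$ and $v$,*

$$\|\mathcal B(u,v)\|\le C\Big(1+\sqrt{s_hk\log(eN/k)/M}\Big)\|u\|\|v\|.$$

*Proof.* The set $\mathcal C=\{z:\|Fu\odot z\|\le2\|u\|\text{ for all }u\in\Sigma_{2s_h}\}$ is convex. By Lemma 10 it has Gaussian measure at least $1/2$. For a fixed unit $v$, Gaussian isoperimetry shows that $Av$ is within distance $t$ of $\mathcal C$ with probability at least $1-e^{-t^2}$.

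Take $t=C\sqrt{k\log(eN/k)}$, and apply a union bound over $k$ and over $1/2$-nets of all supports of size $k$. Every unit vector lies in twice the convex hull of the net of its support. This gives the decomposition. The last assertion follows from $\|Fu\|_\infty\le\sqrt{2s_h/M}\|u\|$. □

**Lemma 12.** *Let $\sigma=0$. Suppose Assumption 2 holds and $M\ge C\mu^2(s_h+s_x)\log N$. W.h.p., every feasible pair $(h,x^\star+v)$ with $v\perp x^\star$, $\|v\|\le1$ and $\|h\|\le2$ satisfies*

$$\|v\|\le3\sqrt{f(h,x^\star+v)}+9N^{-4}.$$

*Proof.* Fix unit vectors $u\in\Sigma_{2s_h}$ and $x\in\Sigma_{s_x}$, and put $p=x^\star-\langle x,x^\star\rangle x$. Since $p\perp x$, the vector $Ap$ is independent of $Ax$. Given $Ax$, the inner product $\langle\mathcal B(u,x),\mathcal B(h^\star,p)\rangle$ is a centered Gaussian with variance at most $\mu^2\|\mathcal B(u,x)\|^2\|p\|^2/M$. Its modulus exceeds $\frac14\|\mathcal B(u,x)\|\|p\|$ with probability at most $e^{-M/(16\mu^2)}$.

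Take a union bound over nets of mesh $N^{-12}$, whose logarithmic cardinality is $O((s_h+s_x)\log N)$. W.h.p. $\|A\|\le3\sqrt N$, and then both quantities are $CN$-Lipschitz in $(u,x)$. So, uniformly,

$$|\langle\mathcal B(u,x),\mathcal B(h^\star,p)\rangle|\le\tfrac14\|\mathcal B(u,x)\|\|p\|+N^{-8}.$$

Now rescale the given pair to $(h,x)$ with $\|x\|=1$. Put $u=h-\langle x,x^\star\rangle h^\star$, so that $\|u\|\le4$. The residual is $\mathcal B(u,x)-\mathcal B(h^\star,p)$. With $b=\|\mathcal B(u,x)\|$, Lemma 10 gives

$$f\ge b^2+\tfrac12\|p\|^2-\tfrac12b\|p\|-8N^{-8}\ge\tfrac14\|p\|^2-8N^{-8}.$$

Finally, $\|p\|=\|v\|/\sqrt{1+\|v\|^2}\ge\|v\|/\sqrt2$, which proves the claim. □
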